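# Exact convergence criteria for risk aggregation with empirical margins: sample reordering, comonotone mixtures, and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iman–Conover method estimates the distribution of a sum, or of another monotone aggregate, by reordering univariate samples according to the ranks of a copula sample. Mainik (2015) gave sufficient conditions for its uniform consistency and for the rate $O_P(n^{-1/2})$, both of which require a copula density. This paper replaces them by necessary and sufficient conditions, valid for every copula in every dimension $d$. In particular, a copula passes the rate $n^{-1/2}$ from arbitrary estimated margins to all monotone aggregates if and only if it is a mixture of comonotone distributions whose marginal densities have an integrable bound. For i.i.d. marginal samples, the method is minimax optimal up to a factor $\sqrt{\log n\,\log\log n}$, whatever the copula. Under positive regression dependence its expected error is at most $7d/\sqrt n$, and this order is attained. Worst-case rates are determined for all Gauss copulas, including the singular ones.

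## 1 Introduction

The risks of a portfolio are often observed or simulated one at a time, while their dependence is prescribed by a copula. The distribution of the total loss must then be computed from univariate samples. Their errors propagate into the result, and the copula determines how much they are amplified.

### Sample reordering and what is known about it

The method of Iman and Conover (1982) arranges the univariate samples so that their ranks agree with those of a simulated copula sample. It is the building block of hierarchical risk aggregation (Arbenz et al., 2012; for a recent variant, see Tibiletti et al., 2026). Limit theorems for related rank statistics are available for integrands that are smooth or satisfy bounded variation conditions (Packham and Schmidt, 2010; Aistleitner et al., 2012; Berghaus et al., 2017; Radulović et al., 2017). The indicator of $\{x_1+\dots+x_d\le t\}$ is in general of neither kind.

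For the aggregated distribution function, the strongest published results that I know of are Theorems 4.1 and 4.2 of Mainik (2015). The first gives uniform consistency for absolutely continuous copulas. The second gives the rate $O_P(n^{-1/2})$ under two further conditions, one on the mass near the boundaries of level sets and one on the growth of the density. These conditions are verified there for bounded densities, bivariate Clayton copulas, and bivariate Gauss copulas with correlation $\rho\ge0$. For $\rho<0$ the bound has an extra factor $\sqrt{\log n}$. That paper leaves open whether this factor is real, whether positive dependence suffices in general, and what happens for unbounded densities when $d>2$.

### Contribution: from sufficient conditions to criteria

Theorems 4.1 and 4.2 below give necessary and sufficient conditions for both of Mainik's conclusions. Neither a density nor a growth condition is needed. Together with the duality in Theorem 3.1, they identify exactly the copulas that always preserve the rate $n^{-1/2}$. Theorem 4.3 treats i.i.d. marginal samples and compares Iman–Conover with all other estimators.

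The three open questions are answered in Section 5. Positive regression dependence suffices in every dimension, with an explicit exponential inequality. For Gauss copulas with a negative correlation, the factor $\sqrt{\log n}$ is unavoidable if the margins are only assumed to converge at rate $n^{-1/2}$. For i.i.d. samples it disappears: all non-singular Gauss and $t$ copulas then give the rate $n^{-1/2}$, in any dimension.

### Why no entropy bound is needed

As in Mainik (2015), the error is located near the boundaries of level sets. Here the reordered sample is enclosed between two deterministic transformations of the copula sample, so that only univariate empirical processes occur. A similar enclosure is used for rank-based angular measures by Clémençon et al. (2023).

Several other ideas are borrowed. Describing minimax rates by a modulus of continuity follows Donoho and Liu (1991). The mixtures in Theorem 3.1 are a quantitative form of Alberti representations (see Bate, 2015), and Dilworth-type arguments were brought into that subject by Alberti et al. (2005). The comparison of conditional probabilities in Lemma 5.1 adapts an argument of Benjamini and Yekutieli (2001). Goldys and Nendel (2026) use positive regression dependence to prove a related qualitative property, the absolute continuity of monotone aggregates.

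### Structure of the paper

Section 2 defines the estimator and its envelopes. Section 3 proves the duality theorem. Section 4 contains the convergence results, Section 5 applies them to copula families, and Section 6 concludes.

## 2 Sample reordering and monotone envelopes

Let $C$ be any copula in dimension $d\ge2$, with probability measure $P_C$, and let $U\sim C$. An *aggregation function* is a componentwise non-decreasing Borel map $\Psi:\mathbb R^d\to\mathbb R$. For arbitrary margins $F=(F_1,\dots,F_d)$ with quantile functions $F_i^\leftarrow$, put
$$S(u)=\Psi\big(F_1^\leftarrow(u_1),\dots,F_d^\leftarrow(u_d)\big),\qquad G(t)=G_F(t)=P(S(U)\le t).$$
We use repeatedly that a non-decreasing function of $U_i$ coincides a.s. with the quantile function of its law evaluated at $U_i$.

Let $U^{(1)},U^{(2)},\dots$ be i.i.d. copies of $U$, and let $C_{i,n}$ be the empirical distribution function (e.d.f.) of $U_i^{(1)},\dots,U_i^{(n)}$. Let $F_{i,n}$ be the e.d.f. of a *marginal sample* of $n$ real random variables. These may depend on $n$ and have any joint law. The Iman–Conover estimator is
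$$G_n^*(t)=\frac1n\sum_{k=1}^n1\{\Psi(\widetilde X^{(k)})\le t\},\qquad \widetilde X_i^{(k)}=F_{i,n}^\leftarrow\big(C_{i,n}(U_i^{(k)})\big).$$
In the *i.i.d. case*, the marginal samples are i.i.d. from the $F_i$, independent of each other and of the copula sample.

The symbol $\|\cdot\|$ denotes the supremum norm. The e.d.f. $H_n$ of $n$ i.i.d. variables with distribution function $H$ satisfies
$$P(\sqrt n\,\|H_n-H\|>x)\le2e^{-2x^2}\tag{1}$$
(Massart, 1990). Atoms are allowed, also at $\pm\infty$.

Errors in the margins are measured on a family of scales. For $\gamma\in[0,1)$ let
$$w(s)=(s(1-s))^\gamma,\quad \Lambda(u)=\int_0^u\frac{ds}{w(s)},\quad \ell=\Lambda(1),\quad D_\gamma(H,H')=\|\Lambda\circ H-\Lambda\circ H'\|.$$
Thus $D_0$ is the Kolmogorov distance, and larger $\gamma$ gives more weight to the tails. For $\delta\in(0,\infty)^d$ define
$$\omega_\gamma(F,\delta)=\sup\{\|G_{F'}-G_F\|:D_\gamma(F_i',F_i)\le\delta_i\text{ for all }i\},\qquad \omega_\gamma(\delta)=\sup_F\omega_\gamma(F,\delta).$$
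A scalar $\delta$ stands for $(\delta,\dots,\delta)$. For scalar $\delta$ and $a>0$,
$$\omega_\gamma(a\delta)\le\lceil a\rceil\,\omega_\gamma(\delta).\tag{2}$$
This follows by interpolating linearly between $\Lambda\circ F_i$ and $\Lambda\circ F_i'$ in $\lceil a\rceil$ steps. If $\Psi$ is not constant, degenerate margins give $\omega_\gamma(\ell)=1$, and hence
$$\omega_\gamma(\delta)\ge\delta/(2\ell),\qquad 0<\delta\le\ell.\tag{3}$$

To construct the envelopes, let $q_i(y)=\inf\{x\in\mathbb R:\Lambda(F_i(x))\ge y\}\in[-\infty,\infty]$. For $u\in(0,1)^d$ and $M>0$ define vectors $Y_M^\pm(u)\in\mathbb R^d$ by
$$Y_{M,i}^+(u)=q_i(\Lambda(u_i)+\delta_i)\wedge M,\qquad Y_{M,i}^-(u)=q_i(\Lambda(u_i)-\delta_i)\vee(-M).$$
Let $F_M^\pm$ be the margins of $Y_M^\pm(U)$. The monotone limits $S^\pm=\lim_{M\to\infty}\Psi(Y_M^\pm)$ satisfy $S^-\le S\le S^+$. Put $G^\pm(t)=P(S^\pm(U)\le t)$ and
$$\Delta_i=D_\gamma(F_{i,n},F_i)+D_\gamma(C_{i,n},\mathrm{id}),$$
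where $\mathrm{id}$ is the uniform distribution function.

**Lemma 2.1.**

(a) *If $\Delta_i\le\delta_i$ for all $i$, then $S^-(U^{(k)})\le\Psi(\widetilde X^{(k)})\le S^+(U^{(k)})$ for all $k\le n$.*

(b) *We have $\|G^\pm-G\|\le\liminf_M\|G_{F_M^\pm}-G\|$ and $\omega_\gamma(F,\delta)=\max_\pm\|G^\pm-G\|$.*

*Proof.* If $D_\gamma(H,F_i)\le a$, the definition of $q_i$ gives
$$q_i(\Lambda(v)-a)\le H^\leftarrow(v)\le q_i(\Lambda(v)+a),\qquad v\in(0,1].$$
Taking $H=F_{i,n}$ and $v=C_{i,n}(U_i^{(k)})$ proves (a). Taking $H=F_i'$ shows that $G^+\le G_{F'}\le G^-$ for every $F'$ in the definition of $\omega_\gamma(F,\delta)$. Hence $\omega_\gamma(F,\delta)\le\max_\pm\|G^\pm-G\|$.

Next, $G_{F_M^\pm}\to G^\pm$ at all continuity points of $G^\pm$. By right continuity this gives the first claim in (b). Finally, $\Lambda(F_{M,i}^+(x))$ equals $(\Lambda(F_i(x))-\delta_i)_+$ for $x<M$ and $\ell$ for $x\ge M$. Therefore $D_\gamma(F_{M,i}^+,F_i)\le\delta_i$ for large $M$. The same holds for $F_M^-$, which gives the remaining inequality. ∎

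## 3 Geometry of the problem

The largest factor by which $C$ can amplify marginal errors is
$$\kappa_\gamma(C)=\sup_\Psi\,\sup_{\delta>0}\ \omega_\gamma(\delta)/\delta .$$
It has a dual description. Let $\mathcal M_\gamma$ be the set of Borel measures on $[0,1]^d$ whose support is totally ordered componentwise and whose margins are all bounded above by the measure $ds/w(s)$.

These measures have mass at most $\ell$, and both conditions are preserved under weak limits. For the first condition, note that it means that $\sigma\otimes\sigma$ vanishes on the open set of incomparable pairs. So $\mathcal M_\gamma$ is compact and metrizable.

**Theorem 3.1.** *For every copula and every $\gamma\in[0,1)$,*
$$\kappa_\gamma(C)=\min\Big\{\Pi(\mathcal M_\gamma):\ P_C=\int_{\mathcal M_\gamma}\sigma\,\Pi(d\sigma)\Big\},\tag{4}$$
*where $\Pi$ ranges over finite Borel measures and $\min\emptyset=\infty$.*

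*Proof. Step 1: every representation bounds $\kappa_\gamma$.* Call a Borel set *$\delta$-thin* if it contains no points $u,v$ with $\Lambda(v_i)-\Lambda(u_i)>\delta$ for all $i$. Such points satisfy $S^+(u)\le S(v)$ and $S(u)\le S^-(v)$. Hence the sets $\{S\le t<S^+\}$ and $\{S^-\le t<S\}$ are $\delta$-thin, and Lemma 2.1(b) yields
$$\omega_\gamma(\delta)\le\sup\{P_C(A):A\text{ is }\delta\text{-thin}\}.\tag{5}$$

Let $A$ be $\delta$-thin, $\sigma\in\mathcal M_\gamma$, and $T=A\cap\operatorname{supp}\sigma$. Suppose that for each $i$ there are two points of $T$ at which the values of $\Lambda(u_i)$ differ by more than $\delta$. The least and the greatest of these $2d$ points would contradict thinness. So some $\Lambda(u_i)$ varies by at most $\delta$ on $T$, and the bound on the $i$th margin gives $\sigma(A)\le\delta$. Thus $\kappa_\gamma(C)\le\Pi(\mathcal M_\gamma)$ for every representation.

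*Step 2: antichains.* Fix $m\in\mathbb N$ and put $h=\ell/m$. Let $I_i=\lceil\Lambda(U_i)/h\rceil$ and $p_z=P(I=z)$ for $z\in\{1,\dots,m\}^d$. Order this grid by $z\prec z'$ if $z_i<z_i'$ for all $i$. Let $\mathcal A$ be an antichain of maximal probability, and put $a_m=P(I\in\mathcal A)/h$.

Define $\Psi(x)=0$ if $x\le z$ for some $z\in\mathcal A$, and $\Psi(x)=1$ otherwise. With $\mathbf 1=(1,\dots,1)$, the event $I\in\mathcal A$ implies $\Psi(I)=0$ and $\Psi(I+\mathbf 1)=1$. The margins of $I$ and $I+\mathbf 1$ are at $D_\gamma$-distance $h$. Therefore $a_m\le\kappa_\gamma(C)$.

*Step 3: chains.* By Dilworth's (1950) theorem, a finite partially ordered set can be partitioned into as many chains as its largest antichain has elements. Consequently there are weights $\lambda_\Gamma\ge0$ on the non-empty chains $\Gamma$ of the grid such that
$$\sum_{\Gamma\ni z}\lambda_\Gamma=p_z\quad\text{for all }z,\qquad \sum_\Gamma\lambda_\Gamma=a_mh.$$
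Indeed, for rational $p_z$ with common denominator $N$, replace each $z$ by $Np_z$ mutually incomparable copies and apply the theorem. The general case follows by approximation and compactness.

Let $\sigma_z$ be the image of Lebesgue measure on $(0,h)$ under $r\mapsto\big(\Lambda^{-1}((z_i-1)h+r)\big)_{i\le d}$. All coordinates increase strictly along a chain, so $\sigma_\Gamma=\sum_{z\in\Gamma}\sigma_z$ belongs to $\mathcal M_\gamma$. Let $\Pi_m$ put mass $\lambda_\Gamma/h$ at $\sigma_\Gamma$. Its total mass is $a_m$.

The measure $\int\sigma\,\Pi_m(d\sigma)$ gives every grid cell the same mass as $P_C$ does, so it converges weakly to $P_C$. If $\liminf a_m<\infty$, a subsequence of $\Pi_m$ converges weakly to a representation of mass $\liminf a_m$. Together with Steps 1 and 2, this proves (4). It also shows that $a_m\to\kappa_\gamma(C)$, whether or not this value is finite. ∎

**Remark 3.2.** (a) Normalizing the measures $\sigma$ shows that $\kappa_0(C)<\infty$ is equivalent to the following condition.

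> **(M)** $P_C$ is a mixture $\int P_v\,\pi(dv)$ of comonotone distributions, where all margins of $P_v$ have densities bounded by a number $b(v)$ with $\int b\,d\pi<\infty$.

(b) For $d=2$, the sum already attains the supremum over $\Psi$ (cf. Mainik, 2015, Lemma 3.1). On $\mathbb N^2$, the set $\{\Psi=0\}$ in Step 2 has the form $\{g(x_1)+x_2\le0\}$ with $g$ non-decreasing. Applying $g$ to a margin does not increase $D_\gamma$.

If (M) fails, the failure is visible in a single model.

**Lemma 3.3.** *If $\kappa_0(C)=\infty$, there is an aggregation function for which uniform margins $F$ satisfy $\limsup_{\delta\to0}\omega_0(F,\delta)/\delta=\infty$.*

*Proof.* A set $L\subset\mathbb R^d$ is *lower* if $x\le y\in L$ implies $x\in L$. In the preceding proof take $\gamma=0$ and $L=\bigcup_{z\in\mathcal A}(-\infty,zh]$. Then $P(U\in L,\ U+h\mathbf 1\notin L)\ge a_mh$, where $h=1/m$ and $a_m\to\infty$.

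We construct Borel lower sets $L_1,L_2,\dots$, totally ordered by inclusion, and numbers $0<\delta_j\le1/j$ with
$$P(U\in L_j,\ U+\delta_j\mathbf 1\notin L_j)\ge j\delta_j.\tag{6}$$
Given $L_1,\dots,L_{j-1}$, choose $L$ and $\delta_j=h\le1/j$ as above with $a_m\ge j^2$. The earlier sets, together with $\emptyset$ and $\mathbb R^d$, divide the space into at most $j$ differences $L''\setminus L'$ of consecutive sets. For one of them,
$$P(U\in L\cap(L''\setminus L'),\ U+\delta_j\mathbf 1\notin L)\ge j\delta_j.$$
Since $L'$ is lower, $L_j=(L\cap L'')\cup L'$ satisfies (6).

Now put $\Psi(x)=\sum_j2^{-j}1\{x\notin L_j\}$. Then $L_j=\{\Psi\le t_j\}$ with $t_j=\sum_{k:L_k\subsetneq L_j}2^{-k}$. Translating the uniform margins by $\delta_j$ gives $\omega_0(F,\delta_j)\ge j\delta_j$. ∎

## 4 Convergence results

The three main theorems come first, followed by two auxiliary lemmas and the proofs. The lemmas are proved in Section 4.1. The copula is arbitrary throughout.

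**Theorem 4.1.** *For given $C,F,\Psi$, the following are equivalent.*

(i) *$\omega_0(F,\delta)\to0$ as $\delta\to0$.*

(ii) *$\|G_n^*-G\|\to0$ a.s. whenever $\max_i\|F_{i,n}-F_i\|\to0$ a.s.*

(iii) *$\|G_n^*-G\|\to0$ in probability in the i.i.d. case.*

The next result uses Mainik's assumption on the margins,
$$\max_i\|F_{i,n}-F_i\|=O_P(n^{-1/2}).\tag{7}$$

**Theorem 4.2.**

(a) *Fix $C,F,\Psi$ and a sequence $r_n\ge n^{-1/2}$. Then $\|G_n^*-G\|=O_P(r_n)$ for all marginal samples satisfying (7) if and only if*
$$\omega_0(F,an^{-1/2})=O(r_n)\quad\text{for every }a>0.$$
*In particular, the rate $n^{-1/2}$ holds for all such samples if and only if $\omega_0(F,\delta)=O(\delta)$.*

(b) *A copula gives $\|G_n^*-G\|=O_P(n^{-1/2})$ for all $F$, all $\Psi$ and all marginal samples satisfying (7) if and only if it satisfies (M).*

In the i.i.d. case, define the worst-case risk of Iman–Conover and the minimax risk by
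$$R_n^*=\sup_FE\|G_n^*-G_F\|,\qquad R_n=\inf_{\widehat G}\sup_FE\|\widehat G-G_F\|.$$
The infimum is over all estimators based on the marginal samples. They may be randomized and may use $C$ and $\Psi$. In this section, $\lesssim$ hides constants that depend only on $d$ and on the exponents $\gamma,\gamma'$.

**Theorem 4.3.** *Let $\Psi$ be non-constant, $n\ge16$, and $0\le\gamma<\frac12<\gamma'<1$. Then*
$$\omega_{\gamma'}(n^{-1/2})\lesssim R_n\le R_n^*\lesssim\omega_\gamma(n^{-1/2}),\tag{8}$$
$$\omega_{1/2}\Big(\frac1{\sqrt{n\log n}}\Big)\lesssim R_n\le R_n^*\lesssim\omega_{1/2}\Big(\sqrt{\frac{\log\log n}n}\Big).\tag{9}$$
*Consequently $R_n^*\lesssim\sqrt{\log n\,\log\log n}\;R_n$ for every copula.*

**Remark 4.4.** (a) Theorems 4.1 and 4.2 contain the two main theorems of Mainik (2015). Let $m(\delta)$ be the supremum over $t$ of the $P_C$-mass of the Euclidean $\delta$-neighbourhood of the upper boundary of $\{S\le t\}$. For $\gamma=0$ and $u\in(\delta,1-\delta)^d$ we have $S^\pm(u)=S(u\pm\delta\mathbf 1)$. If exactly one of $S(u)$ and $S^\pm(u)$ exceeds $t$, the segment from $u$ to $u\pm\delta\mathbf 1$ meets that boundary. Thus
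$$\omega_0(F,\delta)\le2d\delta+m(\sqrt d\,\delta).$$
Absolute continuity gives $m(\delta)\to0$ by Lemma 4.4 of that paper, and its rate theorem assumes $m(\delta)=O(\delta)$. The other two assumptions of the rate theorem, existence and moderate growth of a density, can therefore be dropped.

(b) By (8), a representation (4) for some $\gamma<1/2$ implies $\sup_\Psi R_n^*=O(n^{-1/2})$. Conversely, $\sup_\Psi R_n=O(n^{-1/2})$ implies such a representation for every $\gamma\in(1/2,1)$.

The first auxiliary lemma allows the width of the envelopes to be random.

**Lemma 4.5.** *Fix $\gamma$, $n$ and $h>0$. Put $k_i=\lfloor\Delta_i/h\rfloor+1$ and $|k|=\sum_ik_i$. There is a random variable $Z\ge0$ with $P(Z>x)\le e^{-2x^2}$ for $x\ge0$ such that*
$$\|G_n^*-G\|\le\omega_\gamma(F,hk)+\frac{|k|+Z}{\sqrt n}.$$

The second is a variant of classical bounds for weighted empirical processes (cf. Shorack and Wellner, 1986).

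**Lemma 4.6.** *Let $H_n$ be the e.d.f. of $n\ge16$ independent uniform variables. Then $ED_\gamma(H_n,\mathrm{id})\lesssim n^{-1/2}$ for $\gamma<1/2$, and $ED_{1/2}(H_n,\mathrm{id})\lesssim\sqrt{(\log\log n)/n}$.*

*Proof of Theorem 4.1.* Take $\gamma=0$. Assume (i) and fix $\delta>0$. Under the hypothesis of (ii), almost surely all $\Delta_i\le\delta$ for large $n$. Lemma 2.1 and the Glivenko–Cantelli theorem for $S^\pm(U^{(k)})$ give $\limsup_n\|G_n^*-G\|\le\omega_0(F,\delta)$ a.s. This proves (ii), which clearly implies (iii).

Suppose that (i) fails, so that $\omega_0(F,\delta)\ge a>0$ for all $\delta$. Take $\delta=n^{-1/2}$. By Lemma 2.1(b), one of the two signs satisfies $\|G^\pm-G\|\ge a$ for infinitely many $n$. We treat the sign $+$; the other is symmetric.

Write the marginal samples as $F_i^\leftarrow(V_i^{(k)})$ with independent uniform $V_i^{(k)}$. Put $\varepsilon=a/(4d)$, and let $A_n$ be the event that the order statistics satisfy
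$$V_i^{(j:n)}\ge U_i^{(j:n)}+\delta\qquad\text{for all }i\text{ and all }\varepsilon n\le j\le(1-\varepsilon)n.$$
The quantile processes of the $U_i^{(k)}$ are bounded in probability. Those of the $V_i^{(k)}$ are independent of them and converge to independent Brownian bridges. A Brownian bridge stays above any given level on $[\varepsilon,1-\varepsilon]$ with positive probability. Hence $\liminf P(A_n)>0$.

On $A_n$ we have $\Psi(\widetilde X^{(k)})\ge S^+(U^{(k)})$ for all but at most $2d(\varepsilon n+1)$ indices $k$. By (1), $G_n^*\le G^++a/2+o_P(1)$ uniformly on this event. So (iii) fails. ∎

*Proof of Theorem 4.2.* Part (a). For sufficiency, apply Lemma 4.5 with $\gamma=0$ and $h=n^{-1/2}$. By (7) and (1), $|k|=O_P(1)$, and the bound is $O_P(r_n)$.

For necessity, fix $a$. For each $n$ choose $F'$ and $t$ with
$$\max_i\|F_i'-F_i\|\le an^{-1/2},\qquad |G_{F'}(t)-G(t)|\ge\tfrac12\omega_0(F,an^{-1/2}).$$
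Suppose that $G_{F'}(t)\le G(t)$; otherwise reverse the shift below. Let $\eta=bn^{-1/2}$, and let $v_j$ be the point of $[n^{-2},1-n^{-2}]$ closest to $j/n+\eta$. Use the deterministic marginal samples $(F_i')^\leftarrow(v_j)$, $j=1,\dots,n$. They satisfy $\|F_{i,n}-F_i'\|\le\eta+2/n$, and hence (7).

By (1), the following hold simultaneously with probability at least $1-(2d+2)e^{-2b^2}-2d/n$:

- all $U_i^{(k)}$, $k\le n$, lie in $[n^{-2},1-n^{-2}]$;
- $\|C_{i,n}-\mathrm{id}\|\le\eta$ for all $i$;
- the e.d.f. of the variables $\Psi((F')^\leftarrow(U^{(k)}))$ is within $\eta$ of $G_{F'}$.

The first two imply $\widetilde X_i^{(k)}\ge(F_i')^\leftarrow(U_i^{(k)})$. The third then gives $G_n^*(t)\le G_{F'}(t)+\eta$. For a large fixed $b$ and all large $n$, we obtain
$$\|G_n^*-G\|\ge\tfrac12\omega_0(F,an^{-1/2})-bn^{-1/2}$$
with probability at least $1/2$. The rate $O_P(r_n)$ therefore forces $\omega_0(F,an^{-1/2})=O(r_n)$. The statement for $r_n=n^{-1/2}$ follows from the monotonicity of $\omega_0(F,\cdot)$.

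Part (b) follows from (a), Theorem 3.1 and Lemma 3.3. ∎

*Proof of Theorem 4.3. Upper bounds.* Let $h=n^{-1/2}$ in (8) and $h=\sqrt{(\log\log n)/n}$ in (9). Since $F_{i,n}$ has the law of $H_n\circ F_i$, Lemma 4.6 gives $E\Delta_i\lesssim h$. Thus $E|k|\lesssim1$ in Lemma 4.5. By (2), $\omega_\gamma(F,hk)\le|k|\,\omega_\gamma(h)$. By (3), $n^{-1/2}\lesssim\omega_\gamma(h)$. Taking expectations proves both upper bounds.

*Lower bounds.* The variable $\Theta=\Lambda(U_1)$ has density $p=w\circ\Lambda^{-1}$ on $(0,\ell)$ and $p=0$ elsewhere. Put
$$e(\delta)=\int_{\mathbb R}\big(\sqrt{p(\theta-\delta)}-\sqrt{p(\theta)}\big)^2d\theta.$$
For the exponent $\gamma'>1/2$, the function $\sqrt p$ is absolutely continuous on $\mathbb R$, and
$$\int\big((\sqrt p)'\big)^2=\tfrac14\int_0^1(w')^2<\infty.$$
So $e(\delta)\lesssim\delta^2$.

For the exponent $1/2$ we have $p(\theta)=\frac12\sin\theta$ on $(0,\pi)$. Points within $2\delta$ of the endpoints contribute $O(\delta^2)$ to $e(\delta)$. At distance $r>2\delta$ from the endpoints, the integrand is $O(\delta^2/r)$. So $e(\delta)\lesssim\delta^2\log(1/\delta)$ for $\delta\le1/2$.

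Take $\delta=cn^{-1/2}$ in the first case and $\delta=c(n\log n)^{-1/2}$ in the second. For a sufficiently small constant $c$ we have $nd\,e(\delta)\le1/16$. The Hellinger bound for product measures then shows that $nd$ independent copies of $\Theta$, and of $\Theta\pm\delta$, have laws at total variation distance at most $\sqrt{nd\,e(\delta)}\le1/4$.

Apply the maps $q_i$ and truncate at $\pm M$, as in the definition of $Y_M^\pm$. The shifted variables become samples from $F_M^\pm$. The unshifted ones become samples from $F$, except on an event whose probability vanishes as $M\to\infty$. For large $M$, the laws of the data under $F$ and $F_M^\pm$ therefore share mass at least $1/2$. Integrating the triangle inequality over this common part (Le Cam's two-point argument) gives
$$R_n\ge\tfrac14\|G_{F_M^\pm}-G_F\|.$$
Now use Lemma 2.1(b), take the supremum over $F$, and remove $c$ by (2). The last assertion of the theorem follows from (9) and (2). ∎

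### 4.1 Proofs of auxiliary results

*Proof of Lemma 4.5.* For $j\in\{1,2,\dots\}^d$, form the envelopes with $\delta=hj$. Let $G_n^\pm$ be the e.d.f. of $S^\pm(U^{(1)}),\dots,S^\pm(U^{(n)})$, and put
$$Z_j=\sqrt n\max_\pm\|G_n^\pm-G^\pm\|,\qquad Z=\sup_j(Z_j-|j|)_+.$$
By (1),
$$P(Z>x)\le4\sum_je^{-2(|j|+x)^2}\le4\Big(\sum_{r\ge1}e^{-2r^2}\Big)^de^{-2x^2}\le e^{-2x^2}.$$
For $j=k$, Lemma 2.1(a) gives $G_n^+\le G_n^*\le G_n^-$. Lemma 2.1(b) completes the proof. ∎

*Proof of Lemma 4.6.* By symmetry it suffices to consider $u\le1/2$. We have $1/w(s)\lesssim s^{-\gamma}+(1-s)^{-\gamma}$. Also $|a^\beta-u^\beta|\le\min(|a-u|u^{\beta-1},|a-u|^\beta)$ for $0<\beta\le1$. Hence
$$|\Lambda(a)-\Lambda(u)|\lesssim\min\big(|a-u|u^{-\gamma},\,|a-u|^{1-\gamma}\big),\qquad a\in[0,1].\tag{10}$$
Given $N=nH_n(b)$, the observations below $b$ are uniform on $[0,b]$. Apply (1) to them and Bernstein's inequality to $N$. For $x\ge1$, with probability at least $1-4e^{-x}$,
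$$\sup_{u\le b}|H_n(u)-u|\le\frac{\sqrt{Nx/2}+|N-nb|}n\lesssim\sqrt{\frac{bx}n}+\frac xn.\tag{11}$$

Let $b_j=2^{-j}$ and $J=\lceil\log_2n\rceil$. Let $T_j$ be the supremum of $|\Lambda\circ H_n-\Lambda|$ over $(b_{j+1},b_j]$ for $1\le j<J$, and over $[0,b_J]$ for $j=J$. By (10) and (11),
$$ET_j\lesssim b_j^{1/2-\gamma}n^{-1/2}\quad(j<J),\qquad ET_J\lesssim n^{\gamma-1}.$$
Summation settles the case $\gamma<1/2$.

For $\gamma=1/2$, use the first bound in (10) if $b_j>x/n$ and the second otherwise. In both cases $T_j\lesssim\sqrt{x/n}$ with probability at least $1-4e^{-x}$. A union bound and integration give $E\max_jT_j\lesssim\sqrt{(\log J)/n}$. ∎

## 5 Examples

The moduli can be bounded through conditional distributions. Let $\mu_{i,s}$, $s\in(0,1)$, be a version of the law of $(U_j)_{j\ne i}$ given $U_i=s$. Suppose that a Borel measure $\nu$ on $(0,1)$ satisfies
$$\mu_{i,s'}(A)\le\mu_{i,s}(A)+\nu([s,s'])\tag{12}$$
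for all $i$, all $s<s'$ and all Borel lower sets $A$. The case $\nu=0$ is *positive regression dependence* (PRD).

**Lemma 5.1.** *Let $\Psi$ be any aggregation function.*

(a) *Under PRD, $\|G_F-G_{F'}\|\le\sum_i\|F_i-F_i'\|$. In particular, $\kappa_0(C)\le d$.*

(b) *Under (12), for $\gamma\le1/2$,*
$$\omega_\gamma(\delta)\le d\,\delta\,\Big(4+2\int_{\{\delta\le\Lambda\le\ell-\delta\}}w\,d\nu\Big).$$

*Proof.* We change one margin at a time. So let $F$ and $F'$ differ only in the first coordinate, with $D_\gamma(F_1,F_1')\le\delta$. Fix $t$. The lower sets
$$A(x)=\{v:\Psi(x,F_2^\leftarrow(v_2),\dots,F_d^\leftarrow(v_d))\le t\}$$
decrease in $x$. Put $f(\theta)=\mu_{1,\Lambda^{-1}(\theta)}(A(q_1(\theta)))$ on $(0,\ell)$, and $f=1$ elsewhere. Then $G_F(t)=Ef(\Theta)$ with $\Theta=\Lambda(U_1)$.

Let $\bar\nu$ be the image of $\nu$ under $\Lambda$. Given $\Theta=\theta>\delta$, we have $(F_1')^\leftarrow(U_1)\ge q_1(\theta-\delta)$. By (12), the conditional probability that the aggregate under $F'$ is at most $t$ is then bounded by
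$$f(\theta-\delta)+\bar\nu([\theta-\delta,\theta]).$$
For $\theta\le\delta$ it is bounded by $1=f(\theta-\delta)$. The density $p$ of $\Theta$ is unimodal and at most $1$, so the laws of $\Theta$ and $\Theta-\delta$ are at total variation distance at most $\delta$. Hence $Ef(\Theta-\delta)\le G_F(t)+\delta$. Interchanging $F$ and $F'$ proves (a).

For (b), the event $\Theta\notin[2\delta,\ell-\delta]$ costs at most $3\delta$. By Fubini's theorem, the remaining contribution of $\bar\nu$ is at most
$$\int_{[\delta,\ell-\delta]}P(y\le\Theta\le y+\delta)\,\bar\nu(dy).$$
The derivative $p'(\Lambda(s))=\gamma(1-2s)(s(1-s))^{2\gamma-1}$ is non-increasing, so $p$ is concave on $(0,\ell)$. Thus $p(\theta)\le2p(y)$ for $y\le\theta\le2y$, and the integrand is at most $2\delta p(y)$. Since $p\circ\Lambda=w$, this proves (b). ∎

**Proposition 5.2.** *Let $C$ be PRD, and let $F$ and $\Psi$ be arbitrary.*

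(a) *If the marginal samples are independent of the copula sample, then for all $n$ and $x>0$,*
$$P\Big(\|G_n^*-G\|>\sum_i\|F_{i,n}-F_i\|+\frac{d(2+3x)}{\sqrt n}\Big)\le4e^{-x^2}.$$

(b) *$R_n^*\le7d/\sqrt n$.*

(c) *For every $d$ there is a PRD copula for which the sum has $R_n^*\ge\frac1{224}\min(1,d/\sqrt n)$ for all $n$.*

*Proof.* Parts (a) and (b). Condition on the marginal samples. Apply Lemma 4.5 with $\gamma=0$, $h=n^{-1/2}$, and $F_n=(F_{1,n},\dots,F_{d,n})$ in place of $F$. With $B_i=\sqrt n\|C_{i,n}-\mathrm{id}\|$, Lemma 5.1(a) gives
$$\|G_n^*-G\|\le\sum_i\|F_{i,n}-F_i\|+\frac{2d+2\sum_iB_i+Z}{\sqrt n}.\tag{13}$$
By (1), $Ee^{B_i^2}\le3$. Jensen's and Markov's inequalities yield $P(\sum_iB_i>dx)\le3e^{-x^2}$, which proves (a). For (b), both $EB_i$ and $\sqrt nE\|F_{i,n}-F_i\|$ are at most $\sqrt{\pi/2}$, and $EZ\le\sqrt{\pi/8}$.

Part (c). Let $P_C$ be uniform on $[0,\frac12]^d\cup[\frac12,1]^d$, which is PRD. Take Bernoulli$(\frac12)$ margins, so that $G(0)=1/2$. The numbers of zeros in the marginal samples are independent copies of $N\sim\mathrm{Bin}(n,\frac12)$.

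Condition on which copula observations lie in the lower cube, and let $m$ be their number. The $d$ ranks of an observation are then independent and uniform on $\{1,\dots,m\}$ or on $\{m+1,\dots,n\}$, according to its cube. Hence
$$E[G_n^*(0)\mid m]=\frac mn\alpha^d+\frac{n-m}n\beta^d,\qquad \alpha=\frac{E\min(N,m)}m,\quad\beta=\frac{E(N-m)_+}{n-m},$$
where terms belonging to an empty cube are omitted. With the exponent $1$ in place of $d$, the right side equals $1/2$. Therefore
$$\tfrac12-E[G_n^*(0)\mid m]\ge\frac mn\alpha(1-\alpha^{d-1})\ge0.$$

With probability at least $1/2$ we have $m\ge n/2$. In that case $m\alpha/n\ge1/4$ and
$$1-\alpha\ge\frac{E|2N-n|}{4n}\ge\frac1{7\sqrt n}.$$
Here $E|2N-n|\ge\sqrt{n/3}$ follows from Hölder's inequality and the second and fourth moments. Thus $1-\alpha^{d-1}\ge\frac1{28}\min(1,d/\sqrt n)$. The bias of $G_n^*(0)$ alone gives the claimed bound. ∎

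**Remark 5.3.** (a) PRD covers every Archimedean copula whose generator $\psi$ is the Laplace transform of a positive variable $W$. This includes the Gumbel copulas and the Clayton copulas with positive parameter, in all dimensions. Indeed, write $U_j=\psi(E_j/W)$ with independent standard exponential $E_j$. Given $U_i=s$, the law of $W$ is reweighted by $y\mapsto ye^{-y\psi^{-1}(s)}$, and so increases stochastically with $s$. PRD also holds for the comonotone copula and is preserved by mixing copulas, so singular components are allowed.

(b) The marginal errors enter (13) with coefficient one. Consider an aggregation tree as in Arbenz et al. (2012), with PRD copulas that are sampled independently of each other and of the leaves. By induction, the expected error at the root is at most the sum of the expected errors at the leaves plus $5/\sqrt n$ times the number of edges.

The next result covers all Gauss copulas.

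**Proposition 5.4.** *Let $C$ be the Gauss copula with a possibly singular correlation matrix $\Sigma$.*

(a) *Suppose that $\Sigma a=0$ for some non-zero $a\ge0$. Then, for the sum, $G_n^*$ is not uniformly consistent in the i.i.d. case for some margins, and $\liminf R_n>0$.*

*Suppose now that no such $a$ exists, which is the case for every non-singular $\Sigma$.*

(b) *$R_n^*\le K(\Sigma)\,n^{-1/2}$ for all $\Psi$.*

(c) *Under (7), the error is $O_P(n^{-1/2})$ if $\Sigma$ has no negative entry, and $O_P(\sqrt{(\log n)/n})$ otherwise. In the latter case there are margins for which no faster rate is valid for the sum under (7).*

*Proof.* Write $U_i=\Phi(\zeta_i)$ with $\zeta\sim\mathcal N(0,\Sigma)$.

Part (a). Let $F_i$ be the law of $a_i\zeta_i$. The sum vanishes a.s. An arbitrarily small translation of one margin with $a_i>0$ changes $G$ by $1$. So $\omega_\gamma(F,\delta)=1$ for all $\gamma$ and $\delta$, and Theorems 4.1 and 4.3 apply.

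Part (b). By Gordan's theorem of the alternative, the range of $\Sigma$ contains a vector $v$ with positive entries. Let $\Sigma_i$ be the $i$th column. Given $\zeta_i=z$, the vector $\zeta$ has law $\mathcal N(z\Sigma_i,\Sigma-\Sigma_i\Sigma_i^\top)$. This covariance matrix has range $\{x\in\operatorname{range}\Sigma:x_i=0\}$, which contains $b=\Sigma_i-v/v_i$.

Passing from $z$ to $z'>z$ translates the conditional law by $(z'-z)(v/v_i+b)$. The translation along $v$ cannot increase the mass of a lower set. The translation along $b$ changes the law by at most $K(z'-z)$ in total variation, with $K$ depending on $\Sigma$. So (12) holds with
$$\nu([s,s'])=K\big(\Phi^{-1}(s')-\Phi^{-1}(s)\big).$$
For $\gamma=1/4$,
$$\int w\,d\nu=K\int(\Phi(z)\Phi(-z))^{1/4}dz<\infty.$$
Lemma 5.1(b) and (8) give the claim.

Part (c). If $\Sigma$ has no negative entry, the conditional laws above show that $C$ is PRD. In general, Lemma 5.1(b) with $\gamma=0$ gives $\omega_0(\delta)=O(\delta\sqrt{\log(1/\delta)})$. Both rates follow from Theorem 4.2(a).

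Now let $\rho=\Sigma_{12}<0$, say. Our assumption excludes $\rho=-1$. We use the margins singled out in Mainik (2015, Remark 5.4): the first two components are $|\rho|\zeta_1$ and $\zeta_2$. The other components are zero. The sum $\zeta_2-\rho\zeta_1$ is $\mathcal N(0,1-\rho^2)$ and independent of $U_1$.

With $g(u)=\Phi^{-1}(u+\delta)-\Phi^{-1}(u)$ we have $S^+(u)\ge S(u)+|\rho|g(u_1)$ for $u_1\le1/2$ and $\delta\le1/4$. On $[\delta,\frac12]$ the function $g$ is bounded uniformly in $\delta$, because $(\Phi^{-1})'(s)=O(1/\min(s,1-s))$. Hence, for some $c=c(\rho)>0$,
$$G(0)-G^+(0)\ge\int_\delta^{1/2}\Big[\Phi\Big(\frac{|\rho|g(u)}{\sqrt{1-\rho^2}}\Big)-\frac12\Big]du\ge c\int_\delta^{1/2}g(u)\,du\ge c\,\delta\,|\Phi^{-1}(2\delta)|.$$
So $\omega_0(F,\delta)$ has exact order $\delta\sqrt{\log(1/\delta)}$. The necessity part of Theorem 4.2(a) finishes the proof. ∎

**Remark 5.5.** The rate in (b) also holds for $t$ copulas with non-singular $\Sigma$ and $m>0$ degrees of freedom. Given that one coordinate of the underlying $t$ vector equals $x$, the others are distributed as $bx+\sqrt{m+x^2}\,Y$. Here $b$ is a fixed vector and $Y$ has a fixed non-singular $t_{m+1}$ law. The $x$-derivative of this conditional density has $L^1$ norm at most $K/(1+|x|)$. Thus (12) holds with $\nu$ the image of $K\,dx/(1+|x|)$ under the $t_m$ distribution function, and $\int w\,d\nu<\infty$ for $\gamma=1/4$.

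The last example shows that slower rates occur, and that (8) can determine them exactly.

**Proposition 5.6.** *Let $d=2$ and $U_2=\xi-U_1 \bmod 1$, where $\xi$ is any random point of $\mathbb R/\mathbb Z$ independent of $U_1$. Let $Q(\delta)$ be the largest probability that $\xi$ falls into a closed arc of length $\delta$. For the sum and $n\ge16$, both $R_n$ and $R_n^*$ lie between two absolute positive multiples of $Q(n^{-1/2})$.*

*Proof.* Use the coordinates $r=u_1+u_2$ and $y=(u_1-u_2)/2$. Then $P_C$ is the restriction of $\pi(dr)\,dy$ to the unit square, where $\pi$ is the periodic extension of the law of $\xi$. For $\gamma=0$ and fixed $y$, a $\delta$-thin set has diameter at most $2\delta$ in $r$. By (5), $\omega_0(\delta)\le2Q(\delta)$ for $\delta<1$.

For the lower bound, take uniform margins and the exponent $3/4$. There is an absolute $c\in(0,1/8]$ such that $S^+\ge S+2c\delta$ on $[\frac18,\frac78]^2$ for $\delta<1$. Choose $r_0\in[\frac12,\frac32)$ with $\pi([r_0,r_0+c\delta])=Q(c\delta)$. All points with $r$ in this interval and $|y|\le1/16$ lie in $[\frac18,\frac78]^2$ and satisfy $S\le r_0+c\delta<S^+$. Hence
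$$\omega_{3/4}(\delta)\ge\frac{Q(c\delta)}8\ge\frac{Q(\delta)}{8\lceil1/c\rceil}.$$
Now apply (8). ∎

For instance, if $\xi$ has density $\alpha s^{\alpha-1}$ on $(0,1)$ with $0<\alpha\le1$, the copula is absolutely continuous and the optimal rate is $n^{-\alpha/2}$. Iman–Conover attains it.

## 6 Conclusions

Consistency and convergence rates of sample reordering are governed by the sensitivity of the aggregated distribution to its margins. Under assumption (7) this gives an exact criterion for each model. The copulas that preserve the rate $n^{-1/2}$ in all models are precisely the comonotone mixtures (M). They include all positively regression dependent copulas, over which the worst expected error has order $\min(1,d/\sqrt n)$.

I.i.d. samples are more accurate in the tails than (7) requires. This removes the logarithmic loss for Gauss copulas with negative correlations. For an arbitrary copula, however, the bounds (9) can differ by a logarithmic factor, and an exact criterion for the rate $n^{-1/2}$ in the i.i.d. case is not obtained at the critical exponent $\gamma=1/2$. Limit distributions are not addressed here.
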